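\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheoremstyle{slanted}{4mm}{3mm}{\slshape}{\parindent}{\bfseries}{.}{.5em}{}
\theoremstyle{slanted}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\PP{{\mathfrak P}}
\def\ep{\varepsilon}
\def\TV{{\rm TV}}
\def\zo{\zeta_p^{\circ}}
\def\bd{\bar\delta}

\begin{document}

\title[Sharp Cram\'er-Wold bounds]{SHARP CRAM\'ER-WOLD BOUNDS \\ FOR ZOLOTAREV DISTANCES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For probability measures on $\R^d$ with bounded moments of order $q>p$, the Zolotarev distance
of integer order $p$ is estimated by the power $2p/(2p+d)$ of the largest distance between
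one dimensional projections. This power does not depend on $q$. For $d \geq 2$ it is optimal,
and for the rotation invariant form of the distance the worst-case error is found within a factor
$C^p$, jointly in $d$, $q$ and the accuracy. For the form defined through partial derivatives,
with $p,d \geq 2$, the error is found within factors depending on $p$ only, provided that the
normalized accuracy is at most $d^{-2p}$.
\end{abstract}

\maketitle

\section{{\bf Introduction}}

\noindent
Given a probability measure $\mu$ on $\R^d$ and a unit vector $\theta$, let $\mu_\theta$ be the
distribution of $\langle x,\theta\rangle$ under $\mu$. The Cram\'er-Wold theorem \cite{C-W}
reduces weak convergence of measures to that of these projections. We are concerned with the size
of the error in this reduction: how far apart can two measures be, if all their projections are
within a given distance?

For the Kantorovich distance $W$ and measures on the unit ball, bounds of H\"older type go back to
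Hahn and Quinto \cite{H-Q}. Bobkov and G\"otze \cite{B-G1} obtained
$$
W(\mu,\nu) \leq C \sup_{|\theta|=1} W(\mu_\theta,\nu_\theta)^{2/(2+d)},
$$
with a smaller power for measures having only a moment of order $q>1$. Niles-Weed and Shkrob
\cite{NW-S} proved that the power $2/(2+d)$ is optimal in each fixed dimension $d \geq 2$.
When the supremum is replaced with an average, the optimal power was found by Carlier, Figalli,
M\'erigot and Wang \cite{C-F-M-W}, and Zighem \cite{Zi} has settled both problems for the transport
distances $W_p$ on a ball. Letrouit and M\'erigot \cite{L-M} compared $W_p$ with its averaged
(sliced) version under a moment bound of order $q>p$. Their power tends to zero as
$q \downarrow p$, and they showed that no uniform comparison exists when $q=p$ is an integer.

Here we deal with the ideal metrics of Zolotarev \cite{Zo}. For an integer $p \geq 1$, put
\begin{equation}\label{def}
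\zeta_p(\mu,\nu) = \sup_u \Big|\int u\,d(\mu-\nu)\Big|, \qquad
M = M(\mu,\nu) = \sup_{|\theta|=1} \zeta_p(\mu_\theta,\nu_\theta),
\end{equation}
where $u$ runs over the $C^p$-functions with $|D^\alpha u| \leq 1$ for all multi-indices of length
$|\alpha| = p$. Let $\PP_q(b)$ be the class of probability measures on $\R^d$ with
$\int |x|^q\,d\mu \leq b^q$; for $q=\infty$ this means that $\mu$ is supported on the ball
$|x| \leq b$. Throughout,
$$
\beta = \frac{2p}{2p+d}, \qquad J = \frac{q}{q-p},
$$
with $J=1$ for $q=\infty$ and $J=\infty$ for $q=p$. We write $C,c$ for positive absolute constants
and $C_p,c_p$ for positive constants depending on $p$ only; their values may change from place
to place. The best bound for $\zeta_p$ known to us is the main result of Bobkov and G\"otze
\cite{B-G2}, which we quote for $b=1$.

\begin{theorem}[\cite{B-G2}]\label{old}
If $q>p$ and $\mu,\nu \in \PP_q(1)$, then
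$$
\zeta_p(\mu,\nu) \leq (Cd)^p\, M^{\beta_q}, \qquad \beta_q = \frac{2p}{2p+Jd}.
$$
\end{theorem}

The power $\beta_q$ reaches $\beta$ only for $q=\infty$, and it vanishes as $q \downarrow p$.
Our first result moves $J$ from the power to the constant and halves the power of $d$.

\begin{theorem}\label{main}
If $d \geq 1$, $p < q \leq \infty$, $b>0$ and $\mu,\nu \in \PP_q(b)$, then
\begin{equation}\label{mainineq}
\zeta_p(\mu,\nu) \leq C^p\, d^{p/2}\, \Big(\frac{b^p}{p!}\Big)^{1-\beta} (JM)^\beta.
\end{equation}
\end{theorem}

For instance, for $\zeta_3$ under a fourth moment assumption, the power $6/(6+4d)$ becomes
$6/(6+d)$.

To describe the sharpness of \eqref{mainineq}, we also need the rotation invariant form $\zo$
of the distance. It is defined as in \eqref{def}, with the constraint that the $p$-th derivative
of $u$ along every unit vector be bounded by 1. The two forms agree on the line, and in general
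\begin{equation}\label{compare}
M \leq \zo \leq \zeta_p \leq d^{p/2}\,\zo.
\end{equation}
Since $p!\,\zo \leq 2$ on $\PP_p(1)$ whenever $M$ is finite, we normalize by $p!$ and define
the worst-case error at accuracy $\delta>0$ by
$$
\Omega^\circ(\delta) =
\sup\big\{p!\,\zo(\mu,\nu): \ \mu,\nu \in \PP_q(1), \ p!\,M(\mu,\nu) \leq \delta\big\}.
$$
Let $\Omega(\delta)$ be the same supremum for $\zeta_p$. Both quantities turn out to be governed by
the normalized accuracy
$$
\bd = \min(1,J\delta).
$$

\begin{theorem}\label{euclid}
For all $d \geq 2$, all integers $p \geq 1$, all $p \leq q \leq \infty$ and $\delta>0$,
$$
c^p\,\bd^{\,\beta} \leq \Omega^\circ(\delta) \leq C^p\,\bd^{\,\beta}.
$$
The upper bound also holds for $d=1$.
\end{theorem}

Thus, for $d \geq 2$, neither the power $\beta$ nor the factor $J^\beta$ in \eqref{mainineq}
can be improved. For $q=p$ the error stays above $c^p$ however small $\delta$ is. So there is no
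uniform Cram\'er-Wold bound under a moment assumption of order $p$, while every higher moment gives
the same power as a compact support.

The factor $d^{p/2}$ in \eqref{mainineq} cannot be improved either, as the case $\bd=1$ of the next
theorem shows. For $p \geq 2$, however, it is needed only at low accuracy and gradually disappears
as $\delta$ decreases.

\begin{theorem}\label{coord}
Let $d \geq 2$, $p \geq 2$, $p < q \leq \infty$ and $0<\bd \leq d^{-2p}$. Then
$$
c^p\,\Big(1 + \frac{d}{\log(e/\bd)}\Big)^{p/2}\,\bd^{\,\beta} \leq \Omega(\delta) \leq
C_p\,\Big(1 + \frac{d}{\log(e/\bd)}\Big)^{p/2}\,\bd^{\,\beta}.
$$
The lower bound holds for all $p \geq 1$ and all $\delta>0$.
\end{theorem}

In the remaining range $\bd > d^{-2p}$ we do not determine the order of $\Omega$. There, the lower
bound and \eqref{mainineq} differ by a factor of at most $C_p (\log d)^{p/2}$.

If $e^{-d} > d^{-2p}$, then $d \leq C_p$. Hence Theorems \ref{main} and \ref{coord} together give
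an inequality with a dimension-free constant.

\begin{corollary}
Let $p \geq 2$, $p<q \leq \infty$ and $\mu,\nu \in \PP_q(b)$. If $p!\,JM \leq e^{-d}\,b^p$, then
$$
\zeta_p(\mu,\nu) \leq C_p\,b^{p(1-\beta)} (JM)^\beta.
$$
\end{corollary}

From \cite{B-G1}, \cite{B-G2} we take the scheme of smoothing (with signed kernels) followed by
Plancherel's theorem. A single truncation is replaced with a decomposition into dyadic shells,
a device familiar from the study of empirical measures (cf. \cite{F-G}), and each shell gets its own
smoothing scale. Both the kernels and the partition of unity are built from Gaussian functions,
which keeps the dimension under control.

The lower bounds use measures carried by finitely many lines through the origin. Perturbations with
vanishing moments appear in \cite{C-F-M-W}, \cite{NW-S}, and oscillations which are constant along
rays appear in \cite{Zi}; the constants in these works depend on $d$. We select the weights of the
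lines by the Gaussian method of Gluskin \cite{Gl} and Giannopoulos \cite{Gi}. The factor $J$ comes
from a cancellation between scales along each line.

\vskip2mm
{\sl Contents}:

\vskip2mm
1. Introduction.

2. Test functions.

3. Gaussian smoothing.

4. Fourier transforms.

5. Decomposition into shells.

6. Proof of the upper bounds.

7. Special signed measures.

8. Proof of the lower bounds.

\section{{\bf Test Functions}}

\noindent
Write $\partial_v$ for the derivative along a vector $v$ and put
$[u]_p = \sup_x \sup_{|v|=1} |\partial_v^p u(x)|$. By a theorem of Banach \cite{Ba}, the norm of a
symmetric multilinear form on a Euclidean space is attained on the diagonal. Thus
$|\partial_{v_1} \cdots \partial_{v_p} u| \leq [u]_p$ for all unit vectors $v_1,\dots,v_p$.
Conversely, if $|D^\alpha u| \leq 1$ for $|\alpha|=p$, then $[u]_p \leq d^{p/2}$, since the
$\ell^1$-norm of a unit vector is at most $\sqrt d$. This gives the last two inequalities in
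\eqref{compare}. The first one follows by considering functions of $\langle x,\theta\rangle$.

Let $\lambda = \mu-\nu$, where $\mu,\nu \in \PP_p(1)$ and $M<\infty$. Then
$\int \langle x,\theta\rangle^m\,d\lambda = 0$ for $m<p$ and all $\theta$, so $\lambda$ annihilates
all polynomials of degree less than $p$. In the definition of $\zo$ we may therefore restrict $u$ to
the class
$$
U_p = \big\{u \in C^p(\R^d): \ [u]_p \leq 1, \ D^\alpha u(0) = 0 \ {\rm for} \ |\alpha|<p\big\}.
$$
By Taylor's formula, for $u \in U_p$ and $|v|=1$,
\begin{equation}\label{growth}
|\partial_v^{p-m} u(x)| \leq \frac{|x|^m}{m!}, \qquad 0 \leq m \leq p.
\end{equation}
In particular, $p!\,\zo(\mu,\nu) \leq 2$.

Testing the projections against the functions $s \mapsto \cos(|\xi| s + s_0)$, we see that the
Fourier transform of $\lambda$ satisfies $|\widehat\lambda(\xi)| \leq M|\xi|^p$
(cf. \cite{B-G2}, Lemma 6.2). Hence, if $F$ is continuous and $F$, $\widehat F$ are integrable,
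\begin{equation}\label{fourier}
\Big|\int F\,d\lambda\Big| \leq M\,\|F\|_*, \qquad {\rm where} \quad
\|F\|_* = \frac{1}{(2\pi)^d}\int |\xi|^p\,|\widehat F(\xi)|\,d\xi.
\end{equation}

The following variant of the Vandermonde construction in \cite{B-G2} will be used for both the upper
and the lower bounds.

\begin{lemma}\label{extra}
For every integer $m \geq 1$ there is a finitely supported signed measure $\kappa_m$ on $[1,2]$ such that
$\|\kappa_m\|_\TV \leq (4e)^m$ and, for all $f \in C^m[0,2]$,
$$
\Big|f(0) - \int f\,d\kappa_m\Big| \leq \frac{(8e)^m}{m!}\,\sup |f^{(m)}|.
$$
\end{lemma}

{\bf Proof.} Give the point $s_i = 1+i/m$, $0 \leq i < m$, the weight
$\prod_{j \neq i} s_j/(s_j-s_i)$. By Lagrange's interpolation formula, $\int f\,d\kappa_m = f(0)$
for polynomials of degree less than $m$. Also,
$$
\|\kappa_m\|_\TV \leq \sum_{i=0}^{m-1} \frac{(2m)^{m-1}}{i!\,(m-1-i)!} = \frac{(4m)^{m-1}}{(m-1)!}
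\leq (4e)^m.
$$
Finally, $f$ differs from its Taylor polynomial of degree $m-1$ at zero by at most
$2^m \sup|f^{(m)}|/m!$. \qed

\section{{\bf Gaussian Smoothing}}

\noindent
Let $Z$ be a standard normal vector in $\R^d$; recall that $\E\,|Z|^r \leq (d+r)^{r/2}$ for
$r \geq 1$. Denote by $\gamma_t$ the density of $\sqrt t Z$, and put
$P_t u(x) = \E\,u(x+\sqrt t Z)$, so that $\partial_t P_t u = \frac12\,\Delta P_t u$.
Given a signed measure $\omega$ on $[1,4]$, we smooth by means of the operators
$$
Q_t u = \int P_{st} u\,d\omega(s), \qquad t>0.
$$

\begin{lemma}\label{smooth1}
There is a measure $\omega$ with $\|\omega\|_\TV \leq C^p$ such that, whenever $[u]_p \leq 1$,
$$
\sup |u - Q_t u| \leq \frac{C^p}{p!}\,(d+p)^{p/2}\,t^{p/2}, \qquad t>0.
$$
\end{lemma}

{\bf Proof.} Take the image of $\kappa_p$ under $s \mapsto s^2$, apply Lemma \ref{extra} to
$f(s) = u(x+s\sqrt t Z)$, and average over $Z$. \qed

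\vskip3mm
For the test functions in \eqref{def}, this gives an error of order $d^p t^{p/2}$. A factor
$d^{p/2}$ can be saved when $p \geq 2$, which is the source of Theorem \ref{coord}.

\begin{lemma}\label{smooth2}
For $p \geq 2$ there is a measure $\omega$, depending on $p$ only, such that for every
$u \in C^p(\R^d)$ with $|D^\alpha u| \leq 1$ for $|\alpha|=p$,
$$
\sup |u - Q_t u| \leq C_p\,d^{p/2}\,t^{p/2}, \qquad t>0.
$$
\end{lemma}

{\bf Proof.} Put $m = \lceil p/2 \rceil - 1$. Let $\omega$ have a smooth density $w$, compactly
supported in $(1,2)$, with $\int w\,ds = 1$ and $\int s^j w\,ds = 0$ for $1 \leq j \leq m$.
Then $sw(s) = (-1)^m V^{(m)}(s)$ for a smooth function $V$ compactly supported in $(1,2)$.
Integrating by parts $m$ times, we get
\begin{equation}\label{dQ}
\partial_t Q_t u = \frac12 \int s w(s)\,\Delta P_{st} u\,ds = \frac{t^m}{2^{m+1}}\,\Delta f, \qquad
f = \int V(s)\,\Delta^m P_{st} u\,ds.
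\end{equation}
If $p = 2m+2$, then $|\Delta^{m+1} u| \leq d^{m+1}$, so $|\Delta f| \leq C_p\,d^{p/2}$.

If $p = 2m+1$, then $m \geq 1$, and another integration by parts gives
$$
f = -\frac2t \int V'(s)\,\Delta^{m-1} P_{st} u\,ds.
$$
The operators $\partial_{x_i} \Delta^m$ and $\partial_{x_i}^3 \Delta^{m-1}$ are sums of $d^m$ and
$d^{m-1}$ partial derivatives of order $p$, respectively. The two formulas for $f$ thus yield
$$
|\partial_{x_i} f| \leq C_p\,d^m, \qquad |\partial_{x_i}^3 f| \leq C_p\,d^{m-1}/t.
$$
Landau's inequality \cite{La} states that $\sup |g'|^2 \leq 4\,\sup|g|\,\sup|g''|$ on the real line.
Applied to $\partial_{x_i} f$ as a function of $x_i$, it gives
$|\partial_{x_i}^2 f| \leq C_p\,d^{m-1/2}\,t^{-1/2}$. Summing over $i$, we obtain
$|\Delta f| \leq C_p\,d^{p/2}\,t^{-1/2}$.

In both cases $|\partial_t Q_t u| \leq C_p\,d^{p/2}\,t^{p/2-1}$, by \eqref{dQ}. Since $Q_t u \to u$
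pointwise as $t \to 0$, integration in $t$ finishes the proof. \qed

\section{{\bf Fourier Transforms}}

\noindent
We now estimate the norm in \eqref{fourier} for a smoothed test function multiplied by a Gaussian
weight. It is essential for Theorem \ref{coord} that no factor $C^d$ appears.

\begin{lemma}\label{window}
Let $u \in U_p$, $k \geq 2p$ and $R>0$. If
$\frac{R^2}{16k} \leq a \leq \frac{R^2}{k}$ and $0 < t \leq \frac{4R^2}{k}$, then the function
$F(x) = e^{-|x|^2/2a}\,P_t u(x)$ and its Fourier transform are integrable, and
$$
\|F\|_* \leq C^k\,\Big(1+\frac dk\Big)^p \max\Big(1,\frac at\Big)^{d/4}.
$$
\end{lemma}

{\bf Proof.} The map $u \mapsto R^{-p} u(R\,\cdot)$ preserves both $U_p$ and $\|\cdot\|_*$, so we may
assume that $R=1$. Put
$$
r = \min(a,t), \qquad \sigma = a+r, \qquad \alpha = \frac a\sigma \geq \frac12, \qquad \tau = \alpha r,
$$
and let $g = P_{t-r} u$, $h(y) = e^{-|y|^2/2\sigma} g(y)$. Since $P_t u = P_r g$, the identity
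$$
\frac{|x|^2}{a} + \frac{|x-y|^2}{r} = \frac{|x-\alpha y|^2}{\tau} + \frac{|y|^2}{\sigma}
$$
shows that
$$
F(x) = \alpha^{d/2} \int \gamma_\tau(x-\alpha y)\,h(y)\,dy, \qquad
\widehat F(\xi) = \alpha^{d/2}\,e^{-\tau|\xi|^2/2}\,\widehat h(\alpha\xi).
$$
Both functions are integrable, because $h$ is. By Cauchy's inequality,
\begin{equation}\label{cs}
\|F\|_* \leq \frac{2^p}{(2\pi)^d}\,\Big(\frac\pi\tau\Big)^{d/4}
\Big(\int |\xi|^{2p}\,|\widehat h(\xi)|^2\,d\xi\Big)^{1/2}.
\end{equation}

Fix a unit vector $v$. Cauchy's estimate for holomorphic functions on the unit disc, and
\eqref{growth}, give for $0 \leq m \leq p$
$$
\big|\partial_v^m e^{-|y|^2/2\sigma}\big| \leq m!\,e^{(-|y|^2 + 2|\langle y,v\rangle| + 1)/2\sigma},
\qquad |\partial_v^{p-m} g(y)| \leq \frac{1}{m!}\,\E\,\big(|y|+\sqrt t\,|Z|\big)^m.
$$
Hence, by the Leibniz rule,
$$
|\partial_v^p h(y)| \leq e^{(-|y|^2 + 2|\langle y,v\rangle| + 1)/2\sigma}\ \E\,\big(1+|y|+\sqrt t\,|Z|\big)^p.
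$$
If $Y$ has density $\gamma_{\sigma/2}$ and is independent of $Z$, it follows that
$$
\int |\partial_v^p h|^2\,dy \leq (\pi\sigma)^{d/2}\,
\E\Big[e^{(2|\langle Y,v\rangle| + 1)/\sigma}\,\big(1+|Y|+\sqrt t\,|Z|\big)^{2p}\Big].
$$
Here $\E\,e^{4|\langle Y,v\rangle|/\sigma} \leq 2e^{4/\sigma}$ and $1/\sigma \leq 16k$, while the
$L^{4p}$-norm of $1+|Y|+\sqrt t\,|Z|$ is at most $1+3\sqrt{(d+4p)/k}$. By Cauchy's inequality again,
$$
\int |\partial_v^p h|^2\,dy \leq (\pi\sigma)^{d/2}\,C^k\,(1+d/k)^p.
$$
The mean of $\langle \xi,v\rangle^{2p}$ over the unit sphere equals $|\xi|^{2p}/A$, where
$$
A = \prod_{i=0}^{p-1} \frac{d+2i}{2i+1} \leq \frac{(d+k)^p}{p!} \leq e^k\,(1+d/k)^p.
$$
Applying Plancherel's theorem and averaging over $v$, we conclude that
$$
\int |\xi|^{2p}\,|\widehat h(\xi)|^2\,d\xi \leq (2\pi)^d\,(\pi\sigma)^{d/2}\,C^k\,(1+d/k)^{2p}.
$$
So \eqref{cs} becomes $\|F\|_* \leq C^k (1+d/k)^p\,(\sigma/4\tau)^{d/4}$, and
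$\frac{\sigma}{4\tau} = \frac{(a+r)^2}{4ar} \leq \frac ar = \max(1,\frac at)$. \qed

\section{{\bf Decomposition into Shells}}

\noindent
All the upper bounds will be derived from the next inequality.

\begin{proposition}\label{shell}
Let $\mu,\nu \in \PP_q(1)$, $p<q\leq\infty$, and $M<\infty$. Suppose that $u \in U_p$ satisfies
$\sup|u - Q_t u| \leq Kt^{p/2}$ for all $t>0$. Then, for every integer $k \geq 2p$ and
$0<\ep \leq 1$,
$$
\Big|\int u\,d(\mu-\nu)\Big| \leq C^p\,\Big(K+\frac{1}{p!}\Big)\,\frac{\ep^p}{k^{p/2}} +
C^k\,\|\omega\|_\TV\,\Big(1+\frac dk\Big)^p\,\frac{JM}{\ep^{d/2}}.
$$
\end{proposition}

{\bf Proof.} If $q>2p$, we may replace $q$ with $2p$, which at most doubles $J$. So let $q \leq 2p$.
Put $\lambda = \mu-\nu$; then $\int (1+|x|^q)\,d|\lambda| \leq 4$.

To build a partition of unity, consider the probability of at least $k$ successes in $2k$ Bernoulli
trials,
$$
B(z) = \sum_{m=k}^{2k} \binom{2k}{m} z^m (1-z)^{2k-m} = \sum_{m=k}^{2k} b_m z^m, \qquad 0 \leq z \leq 1.
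$$
This function is increasing, $\sum |b_m| \leq 9^k$, and $1-B(z) \leq (4(1-z))^k$ by the union bound.
Hence the functions $\varphi_j(x) = B(e^{-|x|^2/4^j})$, $j \geq 0$, increase with $j$ and satisfy
\begin{equation}\label{tail}
0 \leq 1-\varphi_j(x) \leq \min\big(1,\,2^{1-j}|x|\big)^{2k}.
\end{equation}
Put $\psi_0 = \varphi_0$ and $\psi_j = \varphi_j - \varphi_{j-1}$ for $j \geq 1$. These functions are
non-negative with sum 1, and
\begin{equation}\label{weight}
\sum_{j \geq 0} 2^{jq}\,\psi_j(x) \leq 1 + 3\,(4|x|)^q.
\end{equation}
Indeed, the term $j=0$ is at most 1, and the terms with $2^j \leq 4|x|$ contribute at most
$(4|x|)^q$. By \eqref{tail}, each of the others is at most $(4|x|)^q\,(4|x|/2^j)^{2k-q}$.

Now let $\ep_j = 2^{j(q-p)/p}\,\ep$, let $N$ be the first index with $\ep_N \geq \sqrt k$, and put
$t_j = 4^j \min(1,\ep_j)^2/k$. We split $u$ into three parts:
$$
u = (1-\varphi_N)\,u + \sum_{j=0}^N \psi_j\,(u-Q_{t_j} u) + \sum_{j=0}^N \psi_j\,Q_{t_j} u.
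$$
By \eqref{growth} and \eqref{tail}, the first part is bounded in absolute value by
$$
\frac{|x|^p}{p!}\,\big(2^{1-N}|x|\big)^{q-p} \leq \frac{2^p}{p!}\,\frac{\ep^p}{k^{p/2}}\,|x|^q.
$$
Since $t_j^{p/2} \leq 2^{jq}\,\ep^p k^{-p/2}$, the second part is bounded by
$C^p K\ep^p k^{-p/2}\,(1+|x|^q)$, in view of \eqref{weight}. Integrating these two bounds over
$|\lambda|$, we obtain the first term of the required inequality.

Each $\psi_j$ is a linear combination of functions $e^{-|x|^2/2a}$ with
$\frac{4^j}{16k} \leq a \leq \frac{4^j}{k}$, and the absolute values of the coefficients add up to at
most $2 \cdot 9^k$. Therefore, by \eqref{fourier} and Lemma \ref{window} with $R=2^j$ and $t = st_j$,
$1 \leq s \leq 4$,
$$
\Big|\int \psi_j\,Q_{t_j} u\,d\lambda\Big| \leq
C^k\,\|\omega\|_\TV\,(1+d/k)^p\,M\,\min(1,\ep_j)^{-d/2}.
$$
For $j \leq N$ we have $\ep_j \leq 2\sqrt k$, so $\min(1,\ep_j)$ is at least $\ep$ and at least
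$\ep_j/(2\sqrt k)$. Thus
$$
\sum_{j=0}^N \min(1,\ep_j)^{-d/2} \leq \ep^{-(d-1)/2}\,(4k)^{1/4} \sum_{j \geq 0} \ep_j^{-1/2}
\leq Ck^{1/4}\,\frac{p}{q-p}\,\ep^{-d/2},
$$
which gives the second term. \qed

\section{{\bf Proof of the Upper Bounds}}

\noindent
Let $\mu,\nu \in \PP_q(1)$ and $p!\,M \leq \delta$.

\vskip3mm
{\bf Proof of the upper bound in Theorem \ref{euclid}.} Since $p!\,\zo \leq 2$, we may assume that
$\bd = J\delta < 1$; in particular, $q>p$. Lemma \ref{smooth1} and Proposition \ref{shell} with
$k = d+2p$ give
$$
p!\,\zo(\mu,\nu) \leq C^p \ep^p + C_0^{2p+d}\,\bd\,\ep^{-d/2}, \qquad 0<\ep \leq 1,
$$
where $C_0$ is an absolute constant. For $\ep = C_0^2\,\bd^{\,2/(2p+d)}$ the last term is equal to
$\ep^p$. If this value exceeds 1, we use $p!\,\zo \leq 2 \leq 2\ep^p$ instead. In either case
$p!\,\zo \leq C^p\,\bd^{\,\beta}$. \qed

\vskip3mm
{\bf Proof of Theorem \ref{main}.} For $b=1$ and finite $M$, combine the last bound with
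\eqref{compare} and let $\delta \downarrow p!\,M$. The general case follows, because dilation by $b$
multiplies both $\zeta_p$ and $M$ by $b^p$. \qed

\vskip3mm
{\bf Proof of the upper bound in Theorem \ref{coord}.} Here $\bd = J\delta$. Take a test function $u$
from \eqref{def} and subtract its Taylor polynomial of degree $p-1$. Then $d^{-p/2} u \in U_p$, and by
Lemma \ref{smooth2}, Proposition \ref{shell} applies to this function with $K=C_p$. Using
$(1+d/k)^p \leq (2d)^p$ and $k^{p/2} \leq p!\,e^k$, we find an absolute constant $A \geq 1$ such that
\begin{equation}\label{twopar}
\zeta_p(\mu,\nu) \leq C_p\,\Big(\frac dk\Big)^{p/2}\big(\ep^p + e^{Ak}\,d^p\,\bd\,\ep^{-d/2}\big)
\end{equation}
for all integers $k \geq 2p$ and $0<\ep \leq 1$.

If $\bd \leq e^{-2Ad}$, choose $k = d+2p$ and $\ep = (e^{2Ad}\,\bd)^{2/(2p+d)} \leq 1$.
As $e^{Ak} d^p \leq C_p\,e^{2Ad}$, the right-hand side of \eqref{twopar} is at most
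$C_p\,\ep^p \leq C_p\,\bd^{\,\beta}$.

If $\bd > e^{-2Ad}$, put $L = \log(e/\bd)$ and choose $\ep=1$, $k = 2p + \lfloor L/(2A) \rfloor$.
Then $e^{Ak} \leq C_p\,\bd^{\,-1/2}$, while $d^p \leq \bd^{\,-1/2}$ by assumption. Hence
$\zeta_p \leq C_p\,(d/L)^{p/2}$. This suffices, since now $\bd^{\,\beta} \geq e^{-4Ap}$. \qed

\section{{\bf Special Signed Measures}}

\noindent
From now on $d \geq 2$ and $0<\ep \leq \frac14$. In this section we choose the lines which will carry
the extremal measures, and their weights.

Put $m = 2p+1$. As in \cite{B-G2}, we use a piecewise polynomial cutoff. Let $\chi$ be the even
function equal to 1 on $[0,\frac12]$, to 0 on $[1,\infty)$, and to
$$
\frac1I \int_r^1 \big((1-s)(2s-1)\big)^m\,ds, \qquad I = \frac{m!^2}{2^{m+1}\,(2m+1)!} \geq c^p,
$$
for $\frac12 \leq r \leq 1$. Define also
$$
\Phi(a) = a^p\,\big(1-\chi(1/a)\big), \qquad \Phi(0)=0.
$$
Thus $\Phi(a) = a^p$ for $|a| \leq 1$ and $\Phi(a)=0$ for $|a| \geq 2$. Both functions are of class
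$C^m$. The polynomial defining $\chi$ is bounded by $C^p$ on the complex disc of radius 2. Hence
Cauchy's estimates on discs of radius $\frac12$ give
\begin{equation}\label{cut}
|\chi^{(j)}| \leq C^p j!, \qquad |\Phi^{(j)}| \leq C^p j!, \qquad 0 \leq j \leq m.
\end{equation}

Let $y_1,\dots,y_n$ be a maximal subset of the unit ball of $\R^{d-1}$ with mutual distances at least
$3\ep$. Comparison of volumes shows that $n \geq (3\ep)^{-(d-1)}$. Put $z_i = (1,y_i) \in \R^d$, and
define signed measures $\eta_i$ by
$$
\int f\,d\eta_i = f(z_i) - \int f(z_i + r\ep e_2)\,d\kappa_m(r),
$$
where $e_2$ is the second basis vector. They are finitely supported in the set where $x_1 = 1$ and
$|x| \leq 2$, and $\|\eta_i\|_\TV \leq C^p$. For $\xi \in \R^n$, $|\theta|=1$ and $s>0$, let
$$
\eta = \sum_{i=1}^n \xi_i\,\eta_i, \qquad
H_\theta(s) = \int \Phi\Big(\frac{\langle z,\theta\rangle}{s}\Big)\,d\eta(z).
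$$
The projections of the measures in Section 8 will be controlled by the norms
$\|H_\theta\|$, where $\|H\| = \int_0^\infty |H(s)|\,s^{p-1}\,ds$.

\begin{lemma}\label{balance}
There is $\xi \in \R^n$ with $\sum |\xi_i| = 1$ such that
$$
\sup_{|\theta|=1} \|H_\theta\| \leq C^{p+d}\,\ep^{p+d/2}.
$$
\end{lemma}

{\bf Proof.} Write $H_\theta = \sum \xi_i H_{i,\theta}$. By Lemma \ref{extra} and \eqref{cut},
\begin{equation}\label{Hi}
|H_{i,\theta}(s)| \leq C^p \min(1,\ep/s)^{2p+1}.
\end{equation}
Also $|H_{i,\theta}(s) - H_{i,\theta'}(s)| \leq C^p\,|\theta-\theta'|/s$, by \eqref{cut}. The
geometric mean of the two bounds gives
\begin{equation}\label{Hinc}
|H_{i,\theta}(s) - H_{i,\theta'}(s)| \leq C^p \min(1,\ep/s)^{p+1/2}\,\big(|\theta-\theta'|/s\big)^{1/2}.
\end{equation}

Next we count the non-zero terms. Put $h = \max(s,\ep)$. If $H_{i,\theta}(s) \neq 0$, then
$|\langle z_i,\theta\rangle| \leq 4h$. Consider the balls of radius $\ep$ centered at $rz_i$, where $i$
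runs over such indices and $r$ over the numbers $1,1+3\ep,1+6\ep,\dots$ in $[1,2]$. They are disjoint,
there are at least $1/(3\ep)$ of them for each $i$, and they lie in the slab
$\{|x| \leq 4,\ |\langle x,\theta\rangle| \leq 9h\}$. The ratio of the volumes of the unit balls in
dimensions $d-1$ and $d$ is at most $d$, so the volume of this slab is at most $C^d h$ times that of
the unit ball. Therefore
\begin{equation}\label{count}
\#\{i: H_{i,\theta}(s) \neq 0\} \leq C^d\,\ep^{2-d} \max(1,s/\ep).
\end{equation}

Let $\xi$ be a standard normal vector in $\R^n$. We bound $\E\,|H_\theta(s)|$ and
$\E\,|H_\theta(s) - H_{\theta'}(s)|$ by the standard deviations, apply \eqref{Hi}--\eqref{count}, and
substitute $s = \ep t$. The resulting integrals
$$
\int_0^\infty t^{p-1} \min(1,1/t)^{2p+1/2}\,dt, \qquad \int_0^\infty t^{p-3/2} \min(1,1/t)^p\,dt
$$
are at most 4. Thus, with $S = C^{p+d}\,\ep^{p+1-d/2}$,
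\begin{equation}\label{means}
\E\,\|H_\theta\| \leq S, \qquad
\E\,\|H_\theta - H_{\theta'}\| \leq S\,\big(|\theta-\theta'|/\ep\big)^{1/2}.
\end{equation}
Note also that, by \eqref{Hinc}, $\|H_\theta\|$ is continuous in $\theta$ for every fixed $\xi$.

A union bound over $\theta$ would lose a logarithm of $1/\ep$, so we look instead for an event of
small but sufficient probability. For $l \geq 0$, let $\Theta_l$ be a $2^{-l}\ep$-net of the unit
sphere with at most $C^d (2^l/\ep)^{d-1} \leq (C2^l)^d\,n$ points. For $l \geq 1$, attach to each
$\theta \in \Theta_l$ a point $\theta^* \in \Theta_{l-1}$ within distance $2^{1-l}\ep$. Consider the
following semi-norms of $\xi$:
$$
N_{0,\theta} = \|H_\theta\| \quad (\theta \in \Theta_0), \qquad
N_{l,\theta} = \|H_\theta - H_{\theta^*}\| \quad (\theta \in \Theta_l,\ l \geq 1).
$$
By \eqref{means}, $\E N_{l,\theta} \leq 2^{1-l/2} S$. Any semi-norm $N$ has Lipschitz constant at most
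$\sqrt{\pi/2}\ \E N$, so the Gaussian concentration inequality (cf. \cite{Le}) gives
$\P\{N > (1+t)\,\E N\} \leq e^{-t^2/\pi}$. Put $t_l = C_1\sqrt{d(l+1)}$, where the absolute constant
$C_1$ is so large that $e^{-t_l^2/\pi} \leq \frac12$ and
$\sum_l |\Theta_l|\,e^{-t_l^2/\pi} \leq n/4$. Let $\mathcal A$ be the event that
$$
N_{l,\theta} \leq (1+t_l)\,2^{1-l/2} S \quad {\rm for \ all} \ l \geq 0, \ \theta \in \Theta_l.
$$
By Royen's correlation inequality (\cite{R}, cf. also \cite{La-M}), the standard Gaussian measure of
an intersection of closed, convex, origin-symmetric sets is at least the product of their measures.
Since $1-x \geq e^{-2x}$ on $[0,\frac12]$, we get $\P(\mathcal A) \geq e^{-n/2}$.
On the other hand, the formula for the volume of an $\ell^1$-ball gives
$$
\P\Big\{\sum |\xi_i| \leq \frac{n}{10}\Big\} \leq (2\pi)^{-n/2}\,\frac{(n/5)^n}{n!} \leq
\Big(\frac{e}{5\sqrt{2\pi}}\Big)^n < e^{-n}.
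$$
Hence $\mathcal A$ contains a vector with $\sum|\xi_i| > n/10$. For this vector, summation along the
chain $\theta,\theta^*,\theta^{**},\dots$ yields
$$
\|H_\theta\| \leq S \sum_{l \geq 0} (1+t_l)\,2^{1-l/2} \leq C\sqrt d\,S
$$
on all the nets, and by continuity on the whole sphere. Dividing $\xi$ by $\sum|\xi_i|$ and using
$n \geq (3\ep)^{-(d-1)}$, we obtain the assertion. \qed

\vskip3mm
We fix this $\xi$, so that $\|\eta\|_\TV \leq C^p$. The measure $\eta$ is detected by a homogeneous
test function.

\begin{lemma}\label{test}
There is a function $u$ on $\R^d$, of class $C^p$ outside the origin, such that $u(rx) = r^p u(x)$ for
all real $r$, and
$$
\int u\,d\eta = \ep^p, \qquad |\partial_v^p u(x)| \leq C^p p! \quad (x \neq 0,\ |v|=1).
$$
\end{lemma}

{\bf Proof.} On $\R^{d-1}$ consider
$$
g(y) = \ep^p \sum_{i=1}^n {\rm sign}(\xi_i)\,\Big(1-\frac{|y-y_i|^2}{\ep^2}\Big)_+^{p+1}.
$$
The summands are of class $C^p$ and have disjoint supports in the ball $|y| < 2$. By Cauchy's
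estimate on the unit disc, the $j$-th derivative of $(1-|y|^2)^{p+1}$ along a unit vector is at most
$4^{p+1} j!$ in absolute value for $|y| \leq 1$. Hence $|\partial_w^j g| \leq 4^{p+1} j!\,|w|^j$ for
$0 \leq j \leq p$.

For $x = (x_1,x')$, put $u(x) = x_1^p\,g(x'/x_1)$ if $x_1 \neq 0$, and $u(x)=0$ otherwise. This
function has the required homogeneity and smoothness. We have $u(z_i) = \ep^p\,{\rm sign}(\xi_i)$.
For $1 \leq r \leq 2$, the point $z_i + r\ep e_2$ is at distance at least $\ep$ from every $z_j$, so
$u$ vanishes there. Thus $\int u\,d\eta = \ep^p$.

By homogeneity, it is enough to estimate $\partial_v^p u$ at the points $x = (1,y)$ with $|y| \leq 2$.
Write $v = (v_1,v')$ and $w = v' - v_1 y$, so that $|w| \leq 3$. As $s \to 0$,
$$
u(x+sv) = (1+sv_1)^p\,g\Big(y + \frac{sw}{1+sv_1}\Big) =
\sum_{j=0}^p \frac{\partial_w^j g(y)}{j!}\,s^j (1+sv_1)^{p-j} + o(s^p).
$$
Comparing the coefficients of $s^p$, we get
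$\partial_v^p u(x) = p! \sum_{j=0}^p v_1^{p-j}\,\partial_w^j g(y)/j!$, and the bound follows. \qed

\section{{\bf Proof of the Lower Bounds}}

\noindent
We now spread $\eta$ along the lines through the origin. For $T \geq e$, let
$$
G(r) = \frac{\chi(r/T) - \chi(r)}{|r|}, \qquad
d\rho(r) = \frac{(-1)^p\,G^{(p)}(r)}{p!\,\log T}\,dr,
$$
and let $\lambda$ be the image of $\rho \otimes \eta$ under the map $(r,z) \mapsto rz$. The function
$G$ is supported on $\frac12 \leq |r| \leq T$, and $\int G\,dr = 2\log T$ by Frullani's formula.
By \eqref{cut} and the Leibniz rule, $|G^{(p)}(r)| \leq C^p p!\,|r|^{-p-1}$. Consequently, $\lambda$
has total mass zero, is supported on the ball $|x| \leq 2T$, and
\begin{equation}\label{size}
\|\lambda\|_\TV \leq C^p, \qquad \int |x|^q\,d|\lambda| \leq C^p\,2^q\,T^{q-p} \quad (p \leq q<\infty),
\end{equation}
where we used $\int_{1/2}^T r^{q-p-1}\,dr \leq 2T^{q-p} \log T$.

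\begin{lemma}\label{lines}
We have
\begin{equation}\label{large}
\sup_{[u]_p \leq 1} \Big|\int u\,d\lambda\Big| \geq \frac{c^p\ep^p}{p!}.
\end{equation}
On the other hand, for every unit vector $\theta$ and every $f \in C^p(\R)$ with $|f^{(p)}| \leq 1$,
\begin{equation}\label{small}
\Big|\int f(\langle x,\theta\rangle)\,d\lambda(x)\Big| \leq \frac{C^{p+d}\,\ep^{p+d/2}}{p!\,\log T}.
\end{equation}
\end{lemma}

{\bf Proof.} Integration by parts gives $\int r^p\,d\rho = 2$. So $\int u\,d\lambda = 2\ep^p$ for the
function $u$ of Lemma \ref{test}. By homogeneity, $u$ belongs to $C^{p-1}(\R^d)$ and its derivatives
of order $p-1$ are Lipschitz. Hence $[P_t u]_p \leq C^p p!$, and $P_t u \to u$ locally uniformly as
$t \to 0$. This proves \eqref{large}.

For $a \neq 0$, integration by parts and the substitution $s = ar$ give
\begin{align*}
p!\,\log T \int f(ar)\,d\rho(r)
&= \int f^{(p)}(s)\,a^p\Big[\chi\Big(\frac{s}{aT}\Big) - \chi\Big(\frac sa\Big)\Big]\,\frac{ds}{|s|} \\
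&= \int f^{(p)}(s)\,\Big[\Phi\Big(\frac{a}{|s|}\Big) - T^{-p}\,\Phi\Big(\frac{aT}{|s|}\Big)\Big]\,|s|^{p-1}\,ds.
\end{align*}
The first and the last expressions also agree for $a=0$, when both vanish. Put
$a = \langle z,\theta\rangle$ and integrate over $\eta$. The left-hand side of \eqref{small} is then
seen to be at most
$$
\frac{2}{p!\,\log T} \int_0^\infty \big|H_\theta(s) - T^{-p} H_\theta(s/T)\big|\,s^{p-1}\,ds \leq
\frac{4\,\|H_\theta\|}{p!\,\log T},
$$
and Lemma \ref{balance} applies. \qed

\vskip3mm
{\bf Proof of the lower bound in Theorem \ref{euclid}.} Choose $\log T = J$ if $q>p$, and
$\log T = \max(1,1/\delta)$ if $q=p$. In all cases $\bd \leq \delta \log T$. Moreover,
$T^{q-p} \leq e^q$ for finite $q$, and $T=e$ for $q=\infty$.

Dilate $\lambda$ by the factor $1/(2e)$ and divide it by the constant $C^p \geq 1$ from \eqref{size}.
The resulting measure $\lambda'$ has total variation at most 1. It satisfies
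$\int |x|^q\,d|\lambda'| \leq 1$, or is supported on the unit ball if $q=\infty$. Its positive and
negative parts have equal masses. Adding to them the same atom at the origin, we obtain
$\mu,\nu \in \PP_q(1)$ with $\mu-\nu = \lambda'$. By Lemma \ref{lines},
$$
p!\,\zo(\mu,\nu) \geq c^p\ep^p, \qquad p!\,M(\mu,\nu) \leq \frac{C_2^{2p+d}\,\ep^{p+d/2}}{\log T}
$$
with an absolute constant $C_2 \geq 2$. Take $\ep = C_2^{-2}\,\bd^{\,2/(2p+d)} \leq \frac14$. Then
$p!\,M \leq \bd/\log T \leq \delta$, and $p!\,\zo \geq c^p\,\bd^{\,\beta}$. \qed

\vskip3mm
{\bf Proof of the lower bound in Theorem \ref{coord}.} We embed an example of a smaller dimension $k$,
$2 \leq k \leq d$. Put $l = \lfloor d/k \rfloor$, choose disjoint subsets $I_1,\dots,I_k$ of
$\{1,\dots,d\}$ of size $l$, and define a linear isometry $V:\R^k \to \R^d$ by
$Ve_i = l^{-1/2} \sum_{j \in I_i} e_j$. Passing to the images under $V$ preserves the absolute
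moments. It does not increase $M$, because $|V^{\top}\theta| \leq |\theta|$. If $[u]_p \leq 1$ on
$\R^k$, then the partial derivatives of order $p$ of $l^{p/2}\,u(V^{\top}x)$ are either zero or
partial derivatives of $u$, so this function is admissible in \eqref{def}. By Theorem \ref{euclid} in
dimension $k$,
$$
\Omega(\delta) \geq c^p\,l^{p/2}\,\bd^{\,2p/(2p+k)}.
$$

Let $L = \log(e/\bd) \geq 1$ and $k = \min(d,\lfloor L \rfloor + 1)$. If $k=d$, then $1+d/L \leq 3$,
and the required bound follows. If $k<d$, then $L < k \leq 2L$, so that
$$
\bd^{\,2p/(2p+k)} \geq e^{-2p} \geq e^{-2p}\,\bd^{\,\beta}, \qquad
l \geq \frac{d}{4L} \geq \frac18\,\Big(1+\frac dL\Big),
$$
and it follows again. \qed

\end{document}
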